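# The Exact Cost of Long Horizons in Conservative Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how tight *conservative off-policy evaluation (COPE)* can remain as the horizon $T$ grows. The HAMBO estimator of Rothfuss et al. (2023) bounds a policy's return from below by letting an adversary choose transitions from confidence sets. Its guarantee on the resulting gap is exponential in $T$. We consider Gaussian noise of scale $\sigma$, dynamics bounded by $B$ in dimension $d$, rewards in $[0,1]$, and confidence sets of diameter $\varepsilon$. Up to constants depending only on $d$, we prove that the worst-case gap is

$$T\,\min\Big\{1,\ \frac{\varepsilon}{\sigma}\,\min\big\{\sqrt T,\ (B/\sigma)^d\big\}\Big\}.$$

The loss per step thus saturates at a level set by the volume of the range of the dynamics in units of the noise, although the mixing time can be exponential in $(B/\sigma)^2$. The upper bound requires no continuity or stability. The lower bound holds for linear dynamics and Lipschitz policies, and it yields a minimax lower bound for all COPE methods, which HAMBO attains.

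## 1 Introduction

Before a controller is left to run for a long time, one would like to certify its performance from recorded data. A model-based certificate has to allow for a model error at every step, and these errors feed into later steps. Must a certificate computed from a fixed dataset become useless as the horizon grows?

Rothfuss et al. (2023) formalize the certification task as COPE and propose HAMBO, which reports the worst return attainable inside the confidence sets of a learned model. Their Theorem 3.5 bounds the gap between this estimate and the true return by the average epistemic uncertainty times a factor exponential in $T$. Their experiments show a much milder decline.

For Gaussian noise, known techniques give two better bounds. A change of measure gives a gap of order $T^{3/2}\varepsilon/\sigma$ (Kakade et al., 2020). If the dynamics are bounded by $B$, uniform ergodicity gives $Te^{O(dB^2/\sigma^2)}\varepsilon/\sigma$ (cf. Mitrophanov, 2005). The exponential cannot be removed from the mixing time, because a system with two distant stable points rarely moves between them.

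We prove that the exponential can nevertheless be replaced by $(B/\sigma)^d$ (Theorem 3.1). The main tool is a new Gaussian inequality that controls the effect of rare, large noise values. We then construct a Lipschitz policy that attains the bound with no logarithmic loss. The same example limits every COPE method (Theorem 4.2): on a linear model with well-spread data, certifying the average reward to a small accuracy $\alpha$ with confidence $1-\delta$ takes

$$n\asymp\min\{T,(B/\sigma)^{2d}\}\,\frac{\log(1/\delta)}{\alpha^2}$$

transitions in the worst case. Finally, we find the optimal horizon dependence when uncertainty is averaged over the policy's occupancy measure, as in the original guarantee (Theorems 3.3 and 4.4).

## 2 Problem Setting

The states lie in $\mathbb R^d$, and $x=(s,a)$ denotes a state-action pair. The system evolves as

$$s_{t+1}=f(x_t)+\sigma\xi_t,\qquad s_0\sim p_0,$$

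with independent standard Gaussian vectors $\xi_t$. The function $f$ is unknown, and the reward $r(x)\in[0,1]$ is known. As in Rothfuss et al., the evaluation policy $\pi_e(\cdot\mid s)$ does not depend on time. Its return is $J=J_f=\mathbb E\sum_{t<T}r(x_t)$. Its occupancy measure $\rho$ is the average of the laws of $x_0,\dots,x_{T-1}$. All functions are measurable, and $|\cdot|$ is the Euclidean norm.

A statistical model $(\mu_n,\sigma_n,\beta_n)$ fitted to $n$ transitions provides boxes $\mathcal C(x)=\prod_j[\mu_{n,j}(x)\pm\beta_n\sigma_{n,j}(x)]$. We call $w(x)=\operatorname{diam}\mathcal C(x)$ the *width*. The HAMBO estimate is

$$\tilde J=\inf\{J_g:\ g(x)\in\mathcal C(x)\text{ for all }x\}.$$

**Assumption 2.1 (Bounded calibrated model).** For some $B\ge\sigma$ and all $x$, we have $f(x)\in\mathcal C(x)\subseteq[-B,B]^d$.

The first inclusion is the usual calibration event. In the Gaussian process (GP) setting of Rothfuss et al., a kernel with $k(x,x)\le1$ and RKHS norms at most $B$ give $|f_j|\le B$. Clipping the boxes to the cube then ensures the second inclusion. If $w\le\sigma$ everywhere, one can skip the clipping and replace $B$ by $2B$.

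**Definition 2.2 (Valid estimator).** An estimator $\hat J$ is *$\delta$-valid* for a class of dynamics if $\mathbb P_f(\hat J\le J_f)\ge1-\delta$ for every $f$ in the class.

Throughout, $c,C>0$ depend only on $d$ and may change from line to line. We write

$$R=B/\sigma,\qquad \kappa=\min\{\sqrt T,\ R^d\},\qquad \tau=\min\{T,\ e^{3dR^2}\}.$$

All proofs are in Appendix A.

## 3 HAMBO over Long Horizons

### 3.1 The Gap under Uniform Uncertainty

**Theorem 3.1 (Gap bound).** *Under Assumption 2.1, for every $\varepsilon\ge0$,*

$$0\le J-\tilde J\le C\,T\kappa\,\frac\varepsilon\sigma+T\tau\,\rho(w>\varepsilon).$$

*In particular, if $w\le\varepsilon$ everywhere, then $J-\tilde J\le CT\min\{1,\kappa\varepsilon/\sigma\}$. The same bounds hold if the adversary may use the time and the whole history.*

A width of order $\alpha\sigma R^{-d}$ therefore certifies the average reward to accuracy $\alpha$ for all horizons and policies at once.

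The proof uses two facts. First, value functions at consecutive times differ by at most one. This bounds how much the value along a trajectory can fluctuate across any slowly moving level. Second, the sensitivity of a Gaussian transition to its mean is controlled by such fluctuations, integrated over a family of levels of total measure $O(R^d)$. The difficulty is that a noise value of size $D$ is about $D$ times more sensitive to the mean than a typical one. We charge it to levels indexed by points near the *midpoint* of the jump, which have measure of order $D^d$.

GP confidence sets are wide far from the data. The second term of Theorem 3.1 accommodates this.

**Corollary 3.2 (Local accuracy suffices).** *Let Assumption 2.1 hold, let $p_0$ be supported in $[-B,B]^d$, and let $0<\varepsilon\le\sigma$. If $w(s,a)\le\varepsilon$ whenever $|s|\le5\sqrt d\,B+2\sigma\sqrt{\log(\sigma/\varepsilon)}$, then $J-\tilde J\le CT\kappa\varepsilon/\sigma$.*

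The uniform-width bound also covers the possibly unbounded rewards of Rothfuss et al. If $r$ is $L_r$-Lipschitz and $\pi_e$ is $L_\pi$-Lipschitz in the Wasserstein distance $\mathcal W_1$, the gap is at most $CL_r(1+L_\pi)B\,T\kappa\varepsilon/\sigma$ (Appendix A.2).

### 3.2 The Gap under Averaged Uncertainty

The original guarantee measures uncertainty in $L_1(\rho)$. Write $\|w\|_p$ for the norm in $L_p(\rho)$.

**Theorem 3.3 (Averaged widths).** *Under Assumption 2.1, for every $1\le p<\infty$,*

$$J-\tilde J\le C\,T^{1+1/p}\,\kappa^{(1-2/p)_+}\,\frac{\|w\|_p}{\sigma}.$$

The cases $p=1$ and $p=2$ correspond to the classical simulation lemma and to that of Kakade et al. The improvement is for $p>2$.

## 4 Limits of Conservative Evaluation

### 4.1 A Hard Linear Environment

Let the actions be pairs $a=(y,v)$ with $y\in[-B/2,B/2]^d$ and $v\in[-\sigma/2,\sigma/2]^d$. Consider the dynamics

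$$f_\theta(s,a)=y+\theta v,\qquad\theta\in[-1,1].\tag{1}$$

The only unknown is the gain $\theta$ of a weak actuator. Each $f_\theta$ takes values in $[-B,B]^d$ and is $\sqrt2$-Lipschitz. Its coordinates have norm at most $\sqrt2$ in the RKHS of the linear kernel. We write $J_\theta$ for $J_{f_\theta}$.

**Proposition 4.1 (A sensitive policy).** *For all $T\ge2$ and $B\ge\sigma$, there are an initial state, a $(C/\sigma)$-Lipschitz reward, and a policy that is $C$-Lipschitz in $\mathcal W_1$ with the following property. For every $\Delta\in(0,1]$, some $\theta,\theta'\in[-1,1]$ satisfy*

$$|\theta-\theta'|\le\Delta\qquad\text{and}\qquad J_\theta-J_{\theta'}\ge cT\min\{1,\kappa\Delta\}.$$

The policy uses the state as a counter. It moves along a path of about $\kappa$ sites, and its position has a drift proportional to $\theta$. To hold $R^d$ sites, the path must fill a constant fraction of the cube. Noise then carries the state between neighboring strands, which could erase the count. We therefore widen the gaps of a Peano curve in proportion to their level in its hierarchy. This costs a constant factor in volume and makes long shortcuts rare enough.

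### 4.2 Lower Bounds

**Theorem 4.2 (Sharpness).** *Consider the family (1) with the initial state, reward and policy of Proposition 4.1.*

*(a) For every $\varepsilon>0$, there are $\theta$ and boxes of width at most $\varepsilon$ that satisfy Assumption 2.1 for $f_\theta$ and give*

$$J_\theta-\tilde J\ge cT\min\{1,\kappa\varepsilon/\sigma\}.$$

*(b) Let $\delta\le1/8$, and let $n$ transitions be collected by any rule, possibly adaptive, that does not know $\theta$. For every $\delta$-valid estimator $\hat J$, there is a $\theta$ under which, with probability at least $1/2$,*

$$J_\theta-\hat J\ge cT\min\Big\{1,\kappa\sqrt{\log(1/\delta)/n}\Big\}.$$

HAMBO attains this rate.

**Corollary 4.3 (Minimax optimality).** *Suppose each $f_j$ is linear in known features $\phi(x)\in\mathbb R^{d_\phi}$, and $|f_j|\le B$ with $B\ge\sigma$. Suppose the inputs are fixed in advance, and $G=\sum_i\phi(x_i)\phi(x_i)^\top$ satisfies $\phi(x)^\top G^{-1}\phi(x)\le\chi/n$ for all $x$. Then, with probability at least $1-\delta$, HAMBO with least-squares confidence intervals satisfies*

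$$0\le J-\tilde J\le CT\min\Big\{1,\kappa\sqrt{\chi\,(d_\phi+\log(d/\delta))/n}\Big\}.$$

*For the family (1) and $n\ge2d$, there is a design with $d_\phi=2d$ and $\chi=8d^2$.*

The bounds for averaged widths are also optimal, for horizons up to an exponential in $R^2$.

**Theorem 4.4 (Sharpness for averaged widths).** *Let $\kappa\ge C$, $T\le e^{R^2/300}$ and $1\le p<\infty$. Some instance satisfying Assumption 2.1 has*

$$J-\tilde J\ \ge\ T/4\ \ge\ c\,T^{1+1/p}\kappa^{(1-2/p)_+}\|w\|_p/\sigma.$$

In this range, under Assumption 2.1 alone, the best constant in a bound of the original form $J-\tilde J\le C_n\mathbb E_\rho|\sigma_n|$ is $C_n\asymp\beta_nT^2/\sigma$. We make no Lipschitz claim for the instances of Theorem 4.4.

## 5 Related Work

**Hallucinated control.** The exponential factor in Rothfuss et al. (2023) comes from comparing trajectories through Lipschitz constants, as in Curi et al. (2020). For Gaussian noise, the simulation lemma of Kakade et al. (2020) gives $T^{3/2}\|w\|_2/\sigma$. Changes of measure are also used for pessimistic offline learning by Uehara and Sun (2022) and for hallucinated control by Sukhija et al. (2023). Lobel and Parr (2024) give a tight simulation lemma for arbitrary perturbations in total variation. To our knowledge, neither a horizon-free loss per step of order $R^d\varepsilon/\sigma$ nor its optimality was known.

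**Horizon-free bounds.** For a chain with $N$ states, small relative errors in the transition probabilities change the stationary law by $O(N)$ times as much, regardless of mixing (O'Cinneide, 1993; see Solan, 2003, for games). Theorem 3.1 is in this spirit, but Gaussian kernels have infinitely many states and unbounded likelihood ratios. Li et al. (2021) and Zhou et al. (2026) exploit time homogeneity to obtain horizon-free estimates in tabular MDPs, and Lemma A.2 is an estimate of this kind. Their sample bounds count episodes or batches of $T$ transitions, whereas we count single transitions.

**Tools.** Lemma A.2 is a discrete version of Tanaka's formula for local time. The counter in our example is modeled on the finite-memory tests of Hellman and Cover (1970). They also show that unbounded likelihood ratios make two noiseless memory states arbitrarily accurate, which indicates why Gaussian tails need care. Our path combines the curve of Peano (1890) with gaps of summable relative width, as in Osgood (1903). The randomized rounding to the path follows ideas from Lipschitz extension (Johnson et al., 1986; Lee and Naor, 2005).

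## 6 Conclusion

With bounded dynamics and Gaussian noise, the worst-case amplification of model error per step grows as $\sqrt T$ until $T\asymp(B/\sigma)^{2d}$ and then stops growing. HAMBO achieves this without knowledge of mixing times, and no valid estimator improves on it in the worst case. Saturation comes early in noisy, low-dimensional systems. In nearly deterministic ones it comes late, and our lower bound shows that the $T^{3/2}$ law is unavoidable until then. We have not optimized the dependence of the constants on $d$, and we do not treat other noise distributions.

## A Proofs and Derivations

We rescale so that $\sigma=1$ and $B=R\ge1$. The vector $\xi$ is standard Gaussian with density $\varphi$, the function $\Phi$ is the standard normal distribution function, and $\operatorname{osc}V=\sup V-\inf V$.

### A.1 Proof of Theorem 3.1

Define the pessimistic value functions by $V_T=0$ and

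$$u_t(y)=\mathbb EV_{t+1}(y+\xi),\qquad Q_t(x)=r(x)+\min_{\mathcal C(x)}u_t,\qquad V_t(s)=\int Q_t(s,a)\,\pi_e(da\mid s).$$

They are measurable because $u_t$ is continuous. Let $g_t(x)=u_t(f(x))-\min_{\mathcal C(x)}u_t\ge0$. For a set $F$ of state-action pairs, put

$$\mathcal L(F)=\sum_{t<T}\mathbb E\big[g_t(x_t)\mathbf 1_F(x_t)\big].$$

Here and below, $(x_t)$ follows the true dynamics.

**Lemma A.1 (Pessimistic values).** *We have $0\le V_t-V_{t+1}\le1$ and $\operatorname{osc}V_t\le\tau$. Moreover,*

$$0\le J-\tilde J\le\sum_{t<T}\mathbb Eg_t(x_t)\le T.$$

*Proof.* The map $V_{t+1}\mapsto V_t$ does not depend on $t$, is monotone, and commutes with adding constants. The first claim thus follows from $0\le V_{T-1}\le1$. In particular, $0\le V_t\le T-t$.

Two unit Gaussians with means in $[-R,R]^d$ have total variation distance at most $1-2\Phi(-\sqrt dR)\le1-e^{-3dR^2}$. Hence $\operatorname{osc}V_t\le1+(1-e^{-3dR^2})\operatorname{osc}V_{t+1}$, which gives the second claim.

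By backward induction, every adversary, even a history-dependent one, yields a return of at least $\mathbb EV_0(s_0)$. The adversary $g=f$ yields $J$. Finally,

$$\mathbb EV_t(s_t)=\mathbb E[r(x_t)+V_{t+1}(s_{t+1})-g_t(x_t)],$$

so $\sum_t\mathbb Eg_t(x_t)=J-\mathbb EV_0(s_0)\le T$. ∎

For a bounded function $V$, we measure the fluctuation across a level $\ell$ by

$$\Gamma_V(y,\ell)=\mathbb E|V(y+\xi)-\ell|-|\mathbb EV(y+\xi)-\ell|\ \ge0.$$

**Lemma A.2 (Fluctuation across a moving level).** *Let $\ell_0,\dots,\ell_T$ be deterministic, with $\ell_T=0$ and $|\ell_{t+1}-\ell_t|\le a$. Then*

$$\sum_{t<T}\mathbb E\,\Gamma_{V_{t+1}}(f(x_t),\ell_{t+1})\le(a+2)T.$$

*Proof.* Let $e_t=\mathbb E|V_t(s_t)-\ell_t|$. The $t$-th summand equals $e_{t+1}-\mathbb E|u_t(f(x_t))-\ell_{t+1}|$. By Jensen's inequality,

$$e_t\le\mathbb E|Q_t(x_t)-\ell_t|\le\mathbb E|u_t(f(x_t))-\ell_{t+1}|+1+a+\mathbb Eg_t(x_t).$$

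The summand is therefore at most $e_{t+1}-e_t+1+a+\mathbb Eg_t(x_t)$. Sum over $t$, and use $e_T=0$ and Lemma A.1. ∎

Our levels come from smoothing $V$ with *half* the noise variance:

$$U(z)=\mathbb EV(z+\xi/\sqrt2),\qquad A(z)=\mathbb E|V(z+\xi/\sqrt2)-U(z)|,\qquad \ell_V(z,\lambda)=U(z)+\lambda A(z).$$

**Lemma A.3 (Gaussian midpoint inequality).** *There is a $\Lambda$, depending only on $d$, such that for all bounded $V$, all $y$ and all $L\ge1$,*

$$\mathbb E\big[(1+|\xi|)\,|V(y+\xi)-\mathbb EV(y+\xi)|\big]\le C\int_{|z-y|\le L}\int_{-\Lambda}^{\Lambda}\Gamma_V(y,\ell_V(z,\lambda))\,d\lambda\,dz+Ce^{-L^2/4}\operatorname{osc}V.$$

*Proof.* The claim is trivial if $V$ is almost everywhere constant. Otherwise we translate, center and rescale so that $y=0$, $\mathbb EV(\xi)=0$, and $\nu(dx)=|V(x)|\varphi(x)\,dx$ is a probability measure. In this proof, $x$ ranges over $\mathbb R^d$. The left side is $\Sigma=\int(1+|x|)\,d\nu$. Write $\mathcal I$ for the double integral and $\Gamma(\ell)=\Gamma_V(0,\ell)$.

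We have $\Gamma(\ell)=2\mathbb E(V(\xi)-\ell)_+$ for $\ell\ge0$ and $\Gamma(\ell)=2\mathbb E(\ell-V(\xi))_+$ for $\ell\le0$. Consequently,

$$\Gamma(\ell)\ge1-2|\ell|,\qquad\Gamma(\ell)\ge\nu\{x:\ \ell\text{ lies between }0\text{ and }V(x)/2\}.\tag{2}$$

Let $q_z$ be the density of $z+\xi/\sqrt2$. Completing squares gives

$$\frac{q_z(x)}{\varphi(x)}=2^{d/2}e^{|z|^2-|x-2z|^2/2},\qquad\int\frac{q_z^2}{\varphi}=(4/3)^{d/2}e^{2|z|^2/3}.\tag{3}$$

Put $m(z)=\int|V|q_z$. Then $|U|\le m$, $A\le2m$ and $m(z)\le2^{d/2}e^{|z|^2}$.

*Step 1: levels on both sides of zero.* We claim that

$$m(z)>10(4/3)^{d/2}e^{2|z|^2/3}\quad\Longrightarrow\quad|U(z)|\le4A(z).\tag{4}$$

Suppose $|U(z)|>4A(z)$. By Markov's inequality, $|V|\ge|U(z)|/2$ with $q_z$-probability at least $1/2$. Cauchy–Schwarz then gives

$$\frac{|U(z)|}8\le\Big(\int|V|^{1/2}q_z\Big)^2\le\int\frac{q_z^2}\varphi.$$

Since $m\le|U|+A\le\frac54|U|$ at $z$, the premise of (4) fails. This proves the claim.

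*Step 2: large jumps.* Tile $\mathbb R^d$ with cubes of diameter one, and let $K(x)$ be the cube containing $x$. Let $D\ge1$ be a large constant depending only on $d$. Call $x$ *heavy* if

$$|x|>D,\qquad|V(x)|\ge e^{2|x|^2/5},\qquad\nu(K(x))\ge e^{-|x|}.$$

The points with $|x|>D$ that are not heavy contribute to $\Sigma$ at most

$$\int_{|x|>D}(1+|x|)e^{2|x|^2/5}\varphi(x)\,dx+\sum_K\ \sup_{x\in K}\ (2+|x|)e^{-|x|}\mathbf 1\{|x|>D\}.$$

For large $D$, this is at most $1/8$. If $\Sigma_{\rm h}$ denotes the contribution of the heavy points, then

$$\Sigma\le D+2+\Sigma_{\rm h}.\tag{5}$$

Fix a heavy $x$ and a point $z$ with $|z-x/2|\le|x|/20$. Then $0.45|x|\le|z|\le0.55|x|$. Integrating the ratio in (3) against $\nu$ over $K(x)$ gives

$$m(z)\ge\exp\big(|z|^2-\tfrac12(1+|x|/10)^2-|x|\big).$$

As $|z|^2/3\ge0.06|x|^2$, the premise of (4) holds for large $D$. For $\lambda\in[4,5]$, it follows that $\ell_V(z,-\lambda)\le0\le\ell_V(z,\lambda)$. Again for large $D$,

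$$|\ell_V(z,\pm\lambda)|\le11m(z)\le11\cdot2^{d/2}e^{0.31|x|^2}\le|V(x)|/2.$$

One of these two levels therefore lies between $0$ and $V(x)/2$.

The ball of such $z$ has volume at least $c(1+|x|)$. If $|x|\le L$, it is contained in $\{|z|\le L\}$. By (2) and Fubini's theorem, the heavy points with $|x|\le L$ thus contribute at most $C\mathcal I$, provided $\Lambda\ge5$. For the remaining ones we use $|V|\le\operatorname{osc}V$ and the Gaussian tail. Hence

$$\Sigma_{\rm h}\le C\mathcal I+Ce^{-L^2/4}\operatorname{osc}V.$$

If $\Sigma_{\rm h}\ge1/8$, then (5) gives $\Sigma\le C\Sigma_{\rm h}$, and we are done.

*Step 3: small jumps.* Suppose $\Sigma_{\rm h}<1/8$. By (5), it suffices to prove $\mathcal I\ge c$. We have $\nu(|x|>D)\le1/4$. Since $\int V_+\varphi=\int V_-\varphi=1/2$, each of these integrals is at least $1/4$ when restricted to $|x|\le D$.

For any constant $k$, the function $|V-k|$ dominates either $V_+$ or $V_-$. For $|z|\le1$, (3) therefore gives

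$$A(z)\ge a_0:=\tfrac14e^{-(D+2)^2/2},\qquad m(z)\le m_0:=2^{d/2}e.$$

Take $\Lambda=(m_0+1)/a_0\ge5$. The values of $\lambda$ with $|\ell_V(z,\lambda)|\le1/4$ form a subinterval of $[-\Lambda,\Lambda]$ of length at least $1/(4m_0)$. On this interval, $\Gamma\ge1/2$ by (2). Integrating over $|z|\le1$ gives $\mathcal I\ge c$. ∎

**Lemma A.4 (Three bounds on the loss).** *For every set $F$ and every $\varepsilon\ge0$:*

1. $\mathcal L(F)\le T\tau\,\mathbb E_\rho[\min\{w,1\}\mathbf 1_F]$;
2. $\mathcal L(F)\le CT^{3/2}\|w\mathbf 1_F\|_2$;
3. $\mathcal L(w\le\varepsilon)\le CTR^d\varepsilon$.

*Proof.* Shifting a unit Gaussian by $h$ moves it by at most $\min\{|h|,1\}$ in total variation. With $\operatorname{osc}V_{t+1}\le\tau$, this proves part 1. The other parts use the identity

$$u_t(y+h)-u_t(y)=\mathbb E\Big[\big(V_{t+1}(y+\xi)-u_t(y)\big)\big(e^{\langle h,\xi\rangle-|h|^2/2}-1\big)\Big].\tag{6}$$

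For part 2, let $\varsigma_t^2(x)=\operatorname{Var}V_{t+1}(f(x)+\xi)$. Since $0\le Q_t\le u_t\circ f+1$,

$$\mathbb EV_t(s_t)^2\le\mathbb Eu_t(f(x_t))^2+2T=\mathbb EV_{t+1}(s_{t+1})^2-\mathbb E\varsigma_t^2(x_t)+2T.$$

Thus $\sum_t\mathbb E\varsigma_t^2(x_t)\le2T^2$. Where $w\le1$, (6) gives $g_t\le(e^{w^2}-1)^{1/2}\varsigma_t\le2w\varsigma_t$. Cauchy–Schwarz then proves the claim on $F\cap\{w\le1\}$. On $F'=F\cap\{w>1\}$, Lemma A.1 and part 1 give

$$\mathcal L(F')\le\min\{T,T^2\rho(F')\}\le T^{3/2}\rho(F')^{1/2}\le T^{3/2}\|w\mathbf 1_F\|_2.$$

For part 3, we may assume $\varepsilon\le1/R$, since $\mathcal L\le T$. Put $L=4\sqrt dR$, so that $\tau e^{-L^2/4}\le1$. For $|h|\le\varepsilon$, the last factor in (6) has absolute value at most $\varepsilon(1+|\xi|)e^{\varepsilon|\xi|}$. On $|\xi|\le L$, this is at most $C\varepsilon(1+|\xi|)$. The event $|\xi|>L$ contributes at most $C\varepsilon\tau e^{-L^2/4}\le C\varepsilon$ to (6).

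Since $|f(x)|\le\sqrt dR$, Lemma A.3 shows that whenever $w(x)\le\varepsilon$,

$$g_t(x)\le C\varepsilon+C\varepsilon\int_{|z|\le5\sqrt dR}\int_{-\Lambda}^\Lambda\Gamma_{V_{t+1}}\big(f(x),\ell_{V_{t+1}}(z,\lambda)\big)\,d\lambda\,dz.$$

For fixed $(z,\lambda)$, the sequence $\ell_{V_t}(z,\lambda)$ ends at zero. By Lemma A.1, its increments are at most $1+2\Lambda$ in absolute value. Take expectations, sum over $t$, and apply Lemma A.2 inside the integral. The domain has measure $CR^d$, which proves part 3. ∎

*Proof of Theorem 3.1.* By Lemma A.1, the gap is at most $\mathcal L(w\le\varepsilon)+\mathcal L(w>\varepsilon)$. Bound the first term by the better of parts 2 and 3 of Lemma A.4, and the second by part 1. ∎

### A.2 Consequences of the Upper Bound

*Proof of Corollary 3.2.* Let $L=4\sqrt dR+2\sqrt{\log(1/\varepsilon)}$. The initial state and all transition means have norm at most $\sqrt dR$. Hence

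$$\rho(w>\varepsilon)\le\mathbb P(|\xi|>L)\le Ce^{-L^2/4}\le C\varepsilon/\tau.$$

Now apply Theorem 3.1. ∎

*Lipschitz rewards.* Let $\bar L=L_r(1+L_\pi)$, and assume $w\le\varepsilon$. The function $\hat r(y)=\mathbb E\int r(y+\xi,a)\,\pi_e(da\mid y+\xi)$ is $\bar L$-Lipschitz. Under dynamics $g$, the expected reward at time $t+1$ is $\mathbb E\hat r(g(x_t))$. This is within $\bar L\varepsilon$ of $\mathbb E\hat r(f(x_t))$. Apply Theorem 3.1, with horizon $T-1$, to the reward $\hat r\circ f$, whose range has length at most $2\sqrt dR\bar L$. This gives the bound stated in Section 3.1.

*Proof of Theorem 3.3.* If $\|w\|_p=0$, the gap vanishes by Lemma A.4. Assume $\|w\|_p>0$.

For $p\le2$, apply part 2 of Lemma A.4 on $\{w\le\varepsilon\}$ and part 1 on the complement:

$$J-\tilde J\le CT^{3/2}\|w\|_p^{p/2}\varepsilon^{1-p/2}+T^2\|w\|_p^p\,\varepsilon^{1-p}.$$

Choose $\varepsilon=T^{1/p}\|w\|_p$.

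For $p>2$ and $\kappa=\sqrt T$, part 2 suffices. For $p>2$ and $\kappa=R^d$, parts 3 and 2 give

$$J-\tilde J\le CT\kappa\varepsilon+CT^{3/2}\|w\|_p^{p/2}\varepsilon^{1-p/2}.$$

Choose $\varepsilon=(\sqrt T/\kappa)^{2/p}\|w\|_p$. ∎

### A.3 Proof of Proposition 4.1

**Lemma A.5 (A dense path with controlled shortcuts).** *For every integer $M\ge1$, there are distinct $z_0,\dots,z_M\in\mathbb Z^d\cap[0,5M^{1/d}]^d$ such that*

$$|z_{i+1}-z_i|=1\qquad\text{and}\qquad|i-j|\le3^{5d\|z_i-z_j\|_\infty}.$$

*Proof.* Let $m$ be minimal with $3^{md}>M$. Peano's ordering of $\{0,\dots,3^m-1\}^d$ is defined as follows. Write the index with $md$ ternary digits and deal them cyclically to the coordinates, most significant first. Replace a digit $k$ by $2-k$ if the earlier index digits dealt to other coordinates have odd sum.

Increasing the index by one raises one digit and changes all later digits from $2$ to $0$. The coordinate that owns the raised digit moves by one. In every other coordinate, the change of parity cancels the change of digits. The ordering is thus a nearest-neighbor path. Each aligned triadic subcube corresponds to a prefix of the index, so it is visited in one stretch.

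Apply $\psi(x)=\sum_{k\ge0}\lfloor x/3^k\rfloor\le3x/2$ to every coordinate, and insert the lattice points along each stretched edge. The result is a self-avoiding lattice path in $[0,5M^{1/d}]^d$ with more than $M$ points. We prove the inequality for the whole path and then keep its first $M+1$ points.

Let $D=\|z_i-z_j\|_\infty\ge1$ and $k=3D$. Each interval $[\psi(a3^k),\psi((a+1)3^k-1)]$, for $a=0,1,\dots$, contains at most $\frac32 3^k$ integers. Different intervals are at distance at least $k+1>3D$. Call a product of such intervals a *block*. The path visits each block in at most one stretch. The rest of the path consists of straight *bridges* between adjacent blocks, with at most one bridge for each pair of blocks.

Suppose one of the two points lies on a bridge, more than $D$ steps from both ends. Then the other lies on a bridge across the same gap, and its remaining coordinates belong to the same intervals. The two bridges coincide, so $|i-j|=D$.

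Otherwise, both points are within $D$ steps of points in blocks. Those points are at sup-distance at most $3D$, so they share a block. Hence $|i-j|\le2D+(\frac32 3^{3D})^d\le3^{5dD}$. ∎

Place the sites at $y_i=bz_i$, where $b\ge1$ will depend only on $d$. Let $\varrho(s)$ be the distance from $s$ to the set of sites. Draw $\zeta$ uniformly from the unit ball. Let $\iota(s)$ be the index of the site nearest to $s+\varrho(s)\zeta/2$, with ties resolved toward the lowest index.

**Lemma A.6 (Lipschitz rounding).** *For all $s$ and $i$, we have $|y_{\iota(s)}-y_i|\le3|s-y_i|$. The law of $y_{\iota(s)}$ is a $C$-Lipschitz function of $s$ in $\mathcal W_1$.*

*Proof.* The perturbed point is within $\frac32|s-y_i|$ of $y_i$, and it is at least as close to $y_{\iota(s)}$. This proves the first claim.

Let $\varrho=\varrho(s)\ge\varrho(s')$ and $e=|s-s'|$. By the first claim, both laws are supported within $3(\varrho+e)$ of the site nearest to $s$. This suffices if $\varrho\le3e$. Otherwise, both sampling balls contain the ball of radius $(\varrho-3e)/2$ around $s$. The total variation distance between the laws is then at most $3de/\varrho$. Their $\mathcal W_1$ distance is at most $6(\varrho+e)\cdot3de/\varrho\le24de$. ∎

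**The policy.** Put $H(s)=\mathbb E\iota(s)$ and $\bar H(y)=\mathbb EH(y+\xi)$. The two lemmas give

$$|\iota(s)-i|\le3^{15d|s-y_i|/b}\,\mathbf 1\{|s-y_i|\ge b/3\}.$$

By dominated convergence, we can fix $b$, independently of $M$, so that $|\bar H(y_i)-i|\le1/4$ for all $i$. We also have $\nabla^2\bar H(y)=\mathbb E[(H(y+\xi)-i)(\xi\xi^\top-I_d)]$. The same bound therefore provides a $C_0\ge1$, depending only on $d$, such that

$$\mathbb E(\iota(y+\xi)-i)^2\le C_0,\qquad\|\nabla^2\bar H(y)\|\le C_0\qquad\text{whenever }|y-y_i|\le b+1.\tag{7}$$

For $0<i<M$, let $v_i=(z_{i+1}-z_i)/2$. On some subsegment of $[y_i,y_{i+1}]$, the function $\bar H$ passes from $i+\frac14$ to $i+\frac34$ while staying between these values. The mean value theorem gives a point $y_i^*$ on this subsegment with

$$\bar H(y_i^*)\in[i+\tfrac14,i+\tfrac34],\qquad\langle\nabla\bar H(y_i^*),v_i\rangle\ge\frac1{4b}.$$

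Since $\bar H(y_{i-1})\le i-\frac34$, some $p_i\in[\frac12,1]$ satisfies

$$p_i\bar H(y_i^*)+(1-p_i)\bar H(y_{i-1})=i.\tag{8}$$

In state $s$, the policy draws $i=\iota(s)$ and acts as follows.

- If $0<i<M$, it plays $(y_i^*,v_i)$ with probability $p_i$ and $(y_{i-1},0)$ otherwise.
- If $i=0$, it plays $(y_1,0)$.
- If $i=M$, it plays $(y_{M-1},0)$.

The initial state is $y_0$, and the reward is $H(s)/M$. All these actions are admissible if $M\le(R/(10b))^d$.

The actions for index $i$ lie within $2b$ of $(y_i,0)$. The action laws for $i\ne j$ are therefore within $5|y_i-y_j|$ of each other in $\mathcal W_1$. Also, $|i-j|/M\le|y_i-y_j|$. By Lemma A.6, both the policy and the reward are $C$-Lipschitz.

Let $I_t$ be the index drawn at time $t$, with the process continued for all $t\ge0$. This is a Markov chain. Put $\theta_M=32b(C_0+1)/M$, and let $M_0$ be the least integer with $\theta_{M_0}\le1/(bC_0)$.

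**Lemma A.7 (The counter detects the gain).** *Let $M\ge M_0$, and let $\omega_0\ge\omega_1\ge\cdots$ be probability weights with $\omega_0\le M^{-2}$. Then $\sum_t\omega_t\mathbb EI_t$ is at least $3M/4$ under $\theta_M$ and at most $M/4$ under $-\theta_M$.*

*Proof.* By (8), the drift of the chain at an interior index $i$ is

$$p_i\big(\bar H(y_i^*+\theta v_i)-\bar H(y_i^*)\big).$$

For $\theta=\theta_M$, Taylor's theorem and (7) bound this from below by

$$\frac12\Big(\frac{\theta_M}{4b}-\frac{C_0\theta_M^2}8\Big)\ge\frac{\theta_M}{16b}.$$

At $i=0$, the drift is at least $3/4$. With $X_t=M-I_t$, the second-moment bound in (7) gives

$$\frac{\theta_M}{8b}\,\mathbb EX_t\le\mathbb EX_t^2-\mathbb EX_{t+1}^2+C_0.$$

Multiply by $\omega_t$ and sum. As the weights are nonincreasing, the right side totals at most $\omega_0M^2+C_0\le1+C_0$. Hence $\sum_t\omega_t\mathbb EX_t\le M/4$.

Under $-\theta_M$, the drift is at most $-\theta_M/(16b)$ at every $i>0$. The same argument applies with $X_t=I_t$. ∎

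*Proof of Proposition 4.1.* We first find $\theta_*\le\min\{1,C/\kappa\}$ with $J_{\theta_*}-J_{-\theta_*}\ge cT$. Let $M=\lfloor(10b)^{-d}\kappa\rfloor$.

If $M\ge M_0$, use the policy above and take $\theta_*=\theta_M$. The return is $\sum_{t<T}\mathbb EI_t/M$. Lemma A.7 with uniform weights on $\{0,\dots,T-1\}$ gives a difference of at least $T/2$.

If $M<M_0$, then $\kappa\le C$. Use the constant action $(0,e_1/2)$, the reward $\Phi(\langle s,e_1\rangle)$ and $\theta_*=1$. The difference is at least $c(T-1)\ge cT/2$.

Now divide $[-\theta_*,\theta_*]$ into $\lceil2\theta_*/\Delta\rceil\le1+C/(\kappa\Delta)$ equal intervals. Across one of them, the return increases by at least $cT\min\{1,\kappa\Delta\}$. ∎

### A.4 Proofs for Section 4.2

*Proof of Theorem 4.2.* For (a), apply Proposition 4.1 with $\Delta=\min\{1,\varepsilon/\sqrt d\}$. Let $\mathcal C(x)$ be the smallest box containing $f_\theta(x)$ and $f_{\theta'}(x)$. It satisfies Assumption 2.1 and has width $|\theta-\theta'||v|\le\varepsilon$. Since $\tilde J\le J_{\theta'}$, the claim follows.

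For (b), use $\Delta=\min\{1,\sqrt{\log(1/\delta)/(dn)}\}$. By the chain rule, the laws of the data satisfy

$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\le nd\Delta^2/8\le\tfrac18\log(1/\delta).$$

By validity, the event $\{\hat J>J_{\theta'}\}$ has probability at most $\delta$ under $\theta'$. If it had probability at least $1/2$ under $\theta$, data processing would give

$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\ge\tfrac12\log\frac1{4\delta}\ge\tfrac16\log(1/\delta),$$

a contradiction. Thus $J_\theta-\hat J\ge J_\theta-J_{\theta'}$ with probability at least $1/2$ under $\theta$. ∎

*Proof of Corollary 4.3.* Let $\mu_n$ be the least-squares fit, and set

$$\sigma_{n,j}^2=\phi^\top G^{-1}\phi,\qquad\beta_n=\sqrt{d_\phi}+\sqrt{2\log(d/\delta)}.$$

For each output coordinate, the coefficient error multiplied by $G^{1/2}$ is standard Gaussian. Gaussian concentration, a union bound and Cauchy–Schwarz show that the boxes are calibrated with probability at least $1-\delta$. Their width is at most $2\beta_n\sqrt{d\chi/n}$. If this exceeds one, the claimed bound is trivial. Otherwise, Theorem 3.1 applies with $2B$ in place of $B$.

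For the family (1), take $\phi(s,a)=a$ and cycle through the $2d$ actions $(Re_j/2,0)$ and $(0,e_j/2)$. Then $\phi^\top G^{-1}\phi\le2d/\lfloor n/(2d)\rfloor\le8d^2/n$. ∎

*Proof of Theorem 4.4.* Take $M=M_0$ if $p\le2$, and $M=\lfloor(10b)^{-d}\kappa\rfloor$ otherwise. For large $\kappa$, both choices are admissible and satisfy $M_0\le M\le\sqrt T/10$. Add two resting sites, $y^+=-Re_1/2$ and $y^-=-Re_1/4$. Modify the reward and policy according to $s^{(1)}=\langle s,e_1\rangle$.

- If $s^{(1)}<-3R/8$, the reward is one and the action is $(y^+,0)$.
- If $-3R/8\le s^{(1)}<-R/8$, the reward is zero and the action is $(y^-,0)$.
- Otherwise, the reward is zero and the policy draws $i=\iota(s)$. With probability $1-M^{-2}$, it acts as before. With probability $M^{-2}$, it *stops*: it plays $(y^+,0)$ with probability $i/M$ and $(y^-,0)$ otherwise.

Compare this process with an ideal one that runs the counter until it stops at a time $S$ and then stays at the chosen site. The two agree unless the first coordinate of some noise vector has absolute value at least $R/8-1$. This has probability at most $2Te^{-(R/8-1)^2/2}$. Since $T\le e^{R^2/300}$ and $R$ is large, the probability is at most $1/(100T)$.

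In the ideal process, $S$ is geometric with $\mathbb E(S+1)=M^2$, and it is independent of the counter. Apply Lemma A.7 with $\omega_t=\mathbb P(S=t)$. The ideal return is at least $3T/4-M^2$ under $\theta_M$ and at most $T/4$ under $-\theta_M$. It follows that $J_{\theta_M}-J_{-\theta_M}\ge T/4$.

Let the true dynamics be $f_{\theta_M}$, and let the boxes be spanned by $f_{\theta_M}$ and $f_{-\theta_M}$. The gap is then at least $T/4$. Along the trajectory, the width equals $\theta_M$ when $v\ne0$ and vanishes otherwise. The expected number of steps with $v\ne0$ is at most $M^2+1$. Hence

$$\|w\|_p\le\theta_M\Big(\frac{M^2+1}T\Big)^{1/p}\le C\,T^{-1/p}\kappa^{-(1-2/p)_+},$$

which proves the claim. ∎
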